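# Universal Minimax Two-Sample Test under Adversarial Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Detection boundaries for two-sample testing under adversarial losses have been derived one loss and one smoothness class at a time, mostly for bounded densities. We show that a single test is minimax optimal, up to logarithmic factors and a truncation error, for every loss and every smoothness class that are stable under dyadic rearrangement of wavelet coefficients. This condition covers the Hölder, Sobolev, Besov, Triebel–Lizorkin, bounded variation, Orlicz and Besov–Morrey scales. The result holds under an arbitrary bound on the mass of small cubes, so it ranges from bounded densities through nearly singular distributions to unrestricted probability measures. The test knows neither the loss, nor the smoothness, nor this bound. It is valid in finite samples and runs in nearly linear time. The detection boundary of every such problem is given by one formula, the modulus of continuity of the loss with respect to an explicit norm. We also show that any single test must lose a power of $\log n$, and a power of $n$ if the rearrangement condition is dropped.

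## 1 Introduction

Given independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$, the two-sample problem is to decide whether $P=Q$. Its difficulty depends on how the alternative is separated from the null. A flexible choice is an *adversarial loss*, or integral probability metric,
$$d_{\mathcal F}(P,Q)=\|P-Q\|_{\mathcal F},\qquad \|\sigma\|_{\mathcal F}=\sup_{f\in\mathcal F}\Big|\int f\,d\sigma\Big|, \tag{1}$$
where the discriminator class $\mathcal F$ consists of bounded measurable functions. These losses remain informative for singular and nearly singular distributions, such as those produced by generative models.

Tang and Yang (2023) found the detection boundary $n^{-2(\alpha+\gamma)/(4\alpha+d)}\vee n^{-1/2}$ for bounded $\alpha$-smooth densities and $\gamma$-smooth Hölder or Sobolev discriminators. They also observed that one statistic, built from the Besov norm $B^{-d/4}_{2,2}$, attains it for all $\gamma$ at once, up to a logarithm. This raises the question of how far such simultaneous optimality extends. Their statistic requires knowledge of $\alpha$, and their theory excludes the singular distributions that motivate adversarial losses.

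Other work treats particular losses and classes. Adaptive tests under $L^p$ separation were developed by Spokoiny (1996), Ingster and Suslina (2003), Butucea and Tribouley (2006) and Schrab et al. (2023). Wasserstein separation was studied by Do Ba et al. (2011) and, under privacy, by Lee et al. (2026). Green et al. (2024) treat discriminators of bounded variation, and Wang et al. (2022) and Cheng and Xie (2024) treat data on a manifold. Jia and Polyanskiy (2025) note that testing rates are still largely computed case by case. On a finite alphabet, Blanc et al. (2025) give a uniformity test that competes, up to logarithms, with any test knowing the alternative up to relabeling. The direct two-sample analogue is false by a polynomial factor (Acharya et al., 2012). The closest precedent for our result comes from estimation. Donoho et al. (1995) showed that wavelet shrinkage is nearly minimax for a whole range of losses and classes, with a risk given by a modulus of continuity.

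In this work, we prove a theorem of that kind for two-sample testing, without assuming densities. A problem is specified by a loss, a class $\mathcal G$ containing $P-Q$, and a bound on the mass of dyadic cubes at each scale. We identify a norm $\|\cdot\|_*$, independent of the loss and of $\mathcal G$, whose ball of radius $n^{-1/2}$ describes the differences that can be hidden. One test detects everything well outside this ball. Conversely, any difference well inside it can be randomly rearranged, and given a common part, so that no test detects it. The main difficulty is this converse, since the difference may have an arbitrarily irregular shape. We handle it by hiding the difference among nested random copies of itself.

Sections 2 and 3 set up the problem and introduce the norm. Section 4 constructs the test, Section 5 states the main results, and Section 6 derives explicit rates. All proofs are in the appendix.

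## 2 Adversarial Losses and Concentration Profiles

We work on the torus $\mathbb T^d=[0,1)^d$. Let $\mathcal D_j$ be the set of dyadic cubes of level $j$, that is, of side $2^{-j}$. A *concentration profile* is a sequence with
$$m_0=2,\qquad 2^{-d}m_j\le m_{j+1}\le m_j .$$
Write $m_I=m_j$ for $I\in\mathcal D_j$. Let $\mathcal M$ be the set of nonnegative measures giving mass at most $m_I$ to every dyadic cube $I$. For a constant $L\ge2$, the main examples are as follows.

- $m_j=2\wedge L2^{-jd}$ describes densities bounded by $L$.
- $m_j=2\wedge L2^{-js}$ allows bounded densities on $s$-dimensional submanifolds.
- $m_j=2\wedge L2^{-js}\wedge Lr^{s-d}2^{-jd}$ allows such distributions blurred by Gaussian noise of scale $r\le1$.
- $m_j\equiv2$ allows all probability measures.

Given a set $\mathcal G$ of signed measures, the model is the set of pairs of probability measures
$$\mathcal P=\{(P,Q):P,Q\in\mathcal M,\ P-Q\in\mathcal G\}.$$
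Fix $\eta\in(0,1/4]$. The detection boundary of a test $\Phi$ is
$$\Delta_n(\Phi)=\sup\{d_{\mathcal F}(P,Q):(P,Q)\in\mathcal P,\ \Pr\nolimits_{P,Q}(\Phi\text{ rejects})<1-\eta\}.$$
The minimax boundary $\Delta_n^*$ is the infimum of $\Delta_n(\Phi)$ over all tests with level $\eta$ at every $P=Q\in\mathcal M$. These tests may depend on $\mathcal F$, $\mathcal G$ and $m$.

Unless stated otherwise, constants $c,C>0$ depend only on $d$, $\eta$ and the wavelet chosen below.

## 3 Wavelet Transform and Detection Norm

Fix a periodized tensor-product basis of continuous, compactly supported wavelets. A *band* $b$ consists of a level $j\ge0$ and one of the $2^d-1$ orientations. It contains one wavelet $\psi_v$ for each $v\in\mathcal D_j$. We normalize so that the functions $2^{jd/2}\psi_v$ of all bands, together with the constant $1$, form an orthonormal basis. Then
$$\int\psi_v=0,\qquad |\psi_v|\le C\,\mathbf 1_{v^*},$$
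where $v^*$ is the union of the level-$j$ cubes within distance $C2^{-j}$ of $v$. For a signed measure $\sigma$ and a vector $x\in\mathbb R^{\mathcal D_j}$, put
$$W_b\sigma=\Big(\int\psi_v\,d\sigma\Big)_{v\in\mathcal D_j},\qquad S_bx=2^{jd}\sum_v x_v\psi_v .$$
We identify functions with the measures that have them as densities, so $W_bS_bx=x$.

A *dyadic rearrangement* is a bijection $g$ of the dyadic cubes that preserves levels and inclusions. Consider all operators of the form
$$T\sigma=2^{jd}\sum_{v\in\mathcal D_j}t_v\,(W_b\sigma)_v\,\psi_{g(v)},\qquad |t_v|\le1. \tag{2}$$
Such an operator keeps one band, damps or flips its coefficients, and moves them by $g$.

**Definition 1.** The loss and the class $\mathcal G$ are *homogeneous* with constant $A\ge1$ if, for every $T$ as in (2),
$$\|T\sigma\|_{\mathcal F}\le A\|\sigma\|_{\mathcal F}\ \text{ for all }\sigma,\qquad A^{-1}T\sigma\in\mathcal G\ \text{ for all }\sigma\in\mathcal G .$$

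The class $\mathcal G$ need not be convex. For a sufficiently regular wavelet, the Besov norm $B^\alpha_{p,q}$ of $f$ is equivalent to $|\int f|$ plus the $\ell_q$ norm, over bands, of $2^{j(\alpha+d-d/p)}\|W_bf\|_p$ (Giné and Nickl, 2015, Section 4.3).

**Lemma 1.** *Let $E$ be a normed space with continuous embeddings $B^\alpha_{p,1}\subset E\subset B^\alpha_{p,\infty}$, where $\alpha\ge0$, $1\le p\le\infty$, and the wavelet is sufficiently regular. Then the centered balls of $E$ are homogeneous classes, and the continuous functions in its unit ball define a homogeneous loss.*

Lemma 1 covers the $L^p$, Hölder, Sobolev, Besov, Triebel–Lizorkin and bounded variation spaces. In particular, it covers the total variation and 1-Wasserstein distances. For a normed space, homogeneity only asks that a family of linear operators be uniformly bounded. It is therefore preserved by sums, intersections and interpolation, which adds the Lorentz and Orlicz scales. It also holds for the Besov–Morrey norms (see Yuan et al., 2010), which are built from the quantities $\max_I|I|^{-\tau}(\sum_{v\subset I}|x_v|^p)^{1/p}$.

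We now define the norm that governs testing. Let
$$\mathcal M_j=\Big\{\mu\in[0,\infty)^{\mathcal D_j}:\ \sum_{v\subset I}\mu_v\le m_I\text{ for all }I\text{ of level at most }j\Big\}.$$
The *detection norm* of $x\in\mathbb R^{\mathcal D_j}$ is given by
$$\|x\|_*^2=\min_{\mu\in\mathcal M_j}\ \max_{I}\ \frac1{\sqrt{m_I}}\sum_{v\subset I}\frac{x_v^2}{\sqrt{\mu_v+w_0}},\qquad w_0=m_j\wedge\frac1n, \tag{3}$$
where $I$ again ranges over cubes of level at most $j$. The vector $\mu$ represents the least favorable common part of $P$ and $Q$. The term $w_0$ accounts for concentrations of mass that are too small to be located from the data.

At the two extremes, (3) simplifies. For bounded densities, in terms of the orthonormal coefficients $\theta_v=2^{jd/2}x_v$,
$$\|x\|_*^2\asymp\max_I\ |I|^{-1/2}\,2^{-jd/2}\sum_{v\subset I}\theta_v^2 .$$
The term $I=\mathbb T^d$ is the $B_{2,2}^{-d/4}$ norm used by Tang and Yang, so (3) localizes their norm. For unrestricted measures, Hölder's inequality gives
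$$\|x\|_*\asymp\inf_{x=y+z}\big(\|y\|_{4/3}+n^{1/4}\|z\|_2\big).$$

Fix an integer $J\ge\log_2n$. Call $x$ *admissible* in a band $b$ of level $j\le J$ if
$$S_bx\in\mathcal G,\qquad (|x_v|)_v\in\mathcal M_j,\qquad \|x\|_*\le n^{-1/2}.$$
The modulus of continuity and the truncation error are
$$\omega_n=\sup_{b,\ x\text{ admissible}}\|S_bx\|_{\mathcal F},\qquad 
\varepsilon_J=\sup_{(P,Q)\in\mathcal P}\Big\|(P-Q)-\sum_{b:\,j\le J}S_bW_b(P-Q)\Big\|_{\mathcal F}. \tag{4}$$

## 4 Empirical Surrogate to the Detection Norm

The norm (3) involves the unknown profile, so we do not estimate it directly. We let a pilot sample play the role of $\mu$, and we use signs of quadratic statistics to avoid estimating any variance.

Consider the triples $(b,I,k)$, where $b$ is a band of level $j\le J$, $I$ is a cube of level at most $j$, and $k\in\{0,\dots,J+1\}$. Let $N_J$ be their number, and put $K=\lceil32\log(2N_J/\eta)\rceil\le CJ$. Assume $n\ge4K$. The test $\Phi_J$ has three steps.

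1. Use the first $n_0=\lceil n/2\rceil$ pairs $(X_i,Y_i)$ as a pilot sample. Let $N_v$ be the number of pilot points in $v^*$, and set
$$S(b,I,k)=\{v\in\mathcal D_j:\ v\subset I,\ N_v\le2^k\}.$$
2. From the other pairs, form $2K$ disjoint blocks of size $h=\lfloor n/(4K)\rfloor$. Let $Z_{l,v}$ be the average of $\psi_v(X_i)-\psi_v(Y_i)$ over block $l$, and set
$$U_l(b,I,k)=\sum_{v\in S(b,I,k)}Z_{2l-1,v}\,Z_{2l,v},\qquad l=1,\dots,K .$$
3. Reject if, for some triple, at least $3K/4$ of the $U_l$ are strictly positive.

Only $O(n)$ of the $Z_{l,v}$ in a band are nonzero. Summing them up the dyadic tree takes $O(nJ^3)$ arithmetic and dictionary operations in total. Products of independent block means are used by Kim and Ramdas (2024). The use of a pilot sample to handle heavy cells comes from discrete closeness testing (Batu et al., 2013; Diakonikolas and Kane, 2016).

**Lemma 2.**

1. *If $P=Q$ is any probability measure, then $\Phi_J$ rejects with probability at most $\eta$.*
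2. *Let $m$ be any profile with $P,Q\in\mathcal M$. If $\Phi_J$ rejects with probability less than $1-\eta$, then $\|W_b(P-Q)\|_*\le CJn^{-1/2}$ for every band of level at most $J$.*

## 5 Universal Minimax Two-Sample Test

We begin with the lower bound.

**Theorem 1.** *Let the loss and $\mathcal G$ be homogeneous with constant $A$, let $m$ be any profile, and let $n\ge2$. Then*
$$\Delta_n^*\ \ge\ \frac{c\,\omega_n}{A^2J^3}.$$
*Moreover:*

1. *If $m_j=2^{1-jd}$, the bound also holds in the submodel where $(P+Q)/2$ is uniform.*
2. *If $m_j\equiv2$, Definition 1 is needed only for $g$ equal to the identity.*

The test of Section 4 matches this bound.

**Theorem 2.** *Let $n\ge4K$. For every homogeneous loss and class with constant $A$, and every profile $m$,*
$$\Delta_n(\Phi_J)\ \le\ CAJ^2\omega_n+\varepsilon_J\ \le\ CA^3J^5\Delta_n^*+\varepsilon_J .$$
*If $m_j\equiv2$, Definition 1 is again needed only for $g$ equal to the identity.*

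The constants are uniform, so $\mathcal F$, $\mathcal G$ and $m$ may vary with $n$. Suppose that $\varepsilon_J=O(2^{-aJ})$ for some unknown $a>0$. Then the choice $J=\lceil(\log_2n)^2\rceil$ makes $\varepsilon_J$ smaller than every power of $n$. With this choice, one test attains the minimax boundary of all these problems up to a power of $\log n$, and that boundary is $\omega_n$.

The next result shows that a logarithmic price and a condition on rearrangements are both necessary.

**Theorem 3.** *Let $m_j=2^{1-jd}$, let $\mathcal G$ be unrestricted, and let $n\ge C$. For every test $\Phi$ of level $\eta$:*

1. *there is a homogeneous loss, with $A=1$ and $\varepsilon_J=0$, for which $\Delta_n(\Phi)\ge c(\log n)^{1/8}\Delta_n^*$;*
2. *there is a loss that satisfies Definition 1 for $g$ equal to the identity, with $A=1$ and $\varepsilon_J=0$, for which $\Delta_n(\Phi)\ge c\,n^{1/8}\Delta_n^*$.*

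**Remark 1.** Tang and Yang require smoothness of each density, whereas $\mathcal P$ restricts only the difference. For bounded densities this distinction is immaterial. Let $E$ be a normed space with homogeneous balls and $\|1\|_E\le1$. Consider pairs of densities whose sup norms and $E$-norms are at most $L$, where $L\ge2$.

This model lies in $\mathcal P$ with $m_j=2\wedge L2^{-jd}$ and $\mathcal G$ the ball of radius $2L$. It contains the submodel of Theorem 1(1) with $\mathcal G$ the unit ball. Dividing $x$ by $2L$ and $\mu$ by $L$ in (3) shows that the two moduli differ by a factor of at most $2L$. Hence Theorem 2 holds for this model too, with constants depending on $L$. In particular, $\Phi_J$ adapts to unknown smoothness, which Tang and Yang left for future work.

**Remark 2.** Theorem 2 does not conflict with the lower bound of Acharya et al. (2012). Their competitor knows the pair $(P,Q)$ up to relabeling. Ours may know a great deal about the sizes and arrangement of the coefficients of $P-Q$, but must work for all signs and for every common part allowed by $m$.

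## 6 Application

We evaluate (4) for the two families of losses in Tang and Yang (2023), now allowing singular distributions. Write $d^W_\gamma$ and $d^H_\gamma$ for the losses whose discriminators form the unit Sobolev-2 ball and the unit Hölder ball of order $\gamma$. The wavelet is assumed sufficiently regular, and constants may depend on all parameters.

**Corollary 1.** *Let $m_j=2\wedge L2^{-js}$ with $0\le s\le d$, let $\alpha,\gamma\ge0$ with $\alpha+\gamma>0$, and let $J=\lceil(\log_2n)^2\rceil$. Up to powers of $\log n$, both $\Delta_n^*$ and $\Delta_n(\Phi_J)$ equal*
$$n^{-1/2}\vee n^{-\kappa(\alpha+\gamma)}$$
*in each of the following cases.*

1. *The loss is $d_\gamma^W$, $\mathcal G$ is the unit Sobolev-2 ball of order $\alpha$, and $\kappa=\dfrac2{4\alpha+2d-s}$.*
2. *The loss is $d_\gamma^H$, $\mathcal G$ is the same ball, and*
$$\kappa=\min\Big\{\frac2{4\alpha+d},\ \max\Big(\frac3{4\alpha+2d},\ \frac2{4\alpha+2d-s}\Big)\Big\}.$$
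*For $\alpha=0$, the same rate holds with $\mathcal G$ unrestricted.*
3. *The loss is $d_\gamma^H$, $s>0$, $\alpha=0$, $\mathcal G$ consists of the signed measures with at most $L2^{js}$ nonzero coefficients in each band of level $j$, and $\kappa=2/s$.*

For $s=d$, the first two cases give the rate of Tang and Yang. For $s<d$, the two losses behave differently. Under $d_\gamma^W$ with $s=0$, the boundary equals the usual estimation rate $n^{-(\alpha+\gamma)/(2\alpha+d)}\vee n^{-1/2}$. Under $d^H_\gamma$, singularity has no effect on the exponent when $\alpha\ge d/4$.

For the Wasserstein distance without smoothness, the boundary is
$$n^{-1/2}\vee n^{-1/\min(2d/3,\ d-s/2)},$$
with a transition at $s=2d/3$. Its value at $s=0$ agrees with the exponent $2d/3$ of Do Ba et al. (2011). For large $L$, the third case contains pairs of bounded densities on unknown compact $s$-dimensional submanifolds, so the test also adapts to intrinsic dimension.

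## 7 Conclusion

One nearly linear time test is minimax optimal, up to logarithms, for all homogeneous adversarial losses and classes and for every degree of singularity. The boundary of each problem is the modulus (4).

Several questions remain. The powers of the logarithm in Theorems 2 and 3 do not match. We have not treated directional losses, such as sliced Wasserstein distances. For unbounded densities, our lower bound restricts the smoothness of the difference only. Finally, the test was designed for a simple analysis, and we have not studied its numerical performance.

## References

Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., Pan, S. and Suresh, A. T. (2012) Competitive classification and closeness testing. *COLT*.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013) Testing closeness of discrete distributions. *Journal of the ACM*, **60**.

Blanc, G., Canonne, C. L. and Waingarten, E. (2025) Instance-optimal uniformity testing and tracking. arXiv:2508.02637.

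Butucea, C. and Tribouley, K. (2006) Nonparametric homogeneity tests. *Journal of Statistical Planning and Inference*, **136**.

Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014) Optimal algorithms for testing closeness of discrete distributions. *SODA*.

Cheng, X. and Xie, Y. (2024) Kernel two-sample tests for manifold data. *Bernoulli*, **30**.

Diakonikolas, I. and Kane, D. M. (2016) A new approach for testing properties of discrete distributions. *FOCS*.

Do Ba, K., Nguyen, H. L., Nguyen, H. N. and Rubinfeld, R. (2011) Sublinear time algorithms for Earth Mover's Distance. *Theory of Computing Systems*, **48**.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995) Wavelet shrinkage: asymptopia? *Journal of the Royal Statistical Society B*, **57**.

Giné, E. and Nickl, R. (2015) *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.

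Green, A., Balakrishnan, S. and Tibshirani, R. J. (2024) Two-sample testing with a graph-based total variation integral probability metric. arXiv:2409.15628.

Ingster, Y. I. and Suslina, I. A. (2003) *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Jia, Z. and Polyanskiy, Y. (2025) Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

Kim, I. and Ramdas, A. (2024) Dimension-agnostic inference using cross U-statistics. *Bernoulli*, **30**.

Lee, B., Kim, I. and Park, C. (2026) Minimax Wasserstein testing under differential privacy. arXiv:2610.14432.

Schrab, A., Kim, I., Albert, M., Laurent, B., Guedj, B. and Gretton, A. (2023) MMD aggregated two-sample test. *Journal of Machine Learning Research*, **24**.

Spokoiny, V. G. (1996) Adaptive hypothesis testing using wavelets. *The Annals of Statistics*, **24**.

Tang, R. and Yang, Y. (2023) Minimax nonparametric two-sample test under adversarial losses. *AISTATS*, PMLR **206**.

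Wang, J., Chen, M., Zhao, T., Liao, W. and Xie, Y. (2022) A manifold two-sample test study: integral probability metric with neural networks. arXiv:2205.02043.

Yuan, W., Sickel, W. and Yang, D. (2010) *Morrey and Campanato Meet Besov, Lizorkin and Triebel*. Springer.

## Appendix

**Notations.** For a vector $u$ indexed by $\mathcal D_j$, write $u(I)=\sum_{v\subset I}u_v$. We use two geometric facts without comment. First, each point lies in at most $C$ of the sets $v^*$, $v\in\mathcal D_j$. Second, if $I$ has level $i\le j$, then $\bigcup_{v\subset I}v^*$ and $\bigcup\{v:v^*\cap I\ne\emptyset\}$ are each covered by $C$ cubes of level $i$.

We also use the inequality $e^y\le1+y+y^2$ on $[0,1]$ and the following fact:
$$\lambda_0=1,\quad\lambda_{l+1}=\lambda_l(1+\delta\lambda_l),\quad 0\le\delta\le\tfrac1{4(J+1)}\quad\Longrightarrow\quad\lambda_l\le2\ \text{ for } l\le J+1. \tag{5}$$
Indeed, induction gives $\lambda_l\le(1+2\delta)^l\le e^{1/2}$.

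## A Proof of Theorem 1

Fix an admissible vector $x\neq0$ in a band $b$ of level $j\le J$, and put $\Omega=\|S_bx\|_{\mathcal F}$. We show that every test $\Phi$ of level $\eta$ has $\Delta_n(\Phi)\ge c\,\Omega/(A^2J^3)$.

The prior combines three devices. Random signs are Ingster's classical construction. Rare heavy cells that mask light ones come from discrete closeness testing (Batu et al., 2013; Chan et al., 2014; Diakonikolas and Kane, 2016). The third is the replicated tree of Section A.2, which hides a signal of arbitrary shape while respecting the profile at every scale.

### A.1 Choice of the replication numbers

Let $\mu$ attain the minimum in (3), and define
$$a_v=\frac{nx_v^2}{\sqrt{\mu_v+w_0}},\qquad u_v=\mu_v+|x_v|+a_v^2,\qquad w_v=u_v\vee w_0,\qquad e_v=\frac{n^2x_v^4}{u_vw_v},$$
with $e_v=0$ if $x_v=0$. Admissibility gives $a(I)\le\sqrt{m_I}$, and hence $\sum_{v\subset I}a_v^2\le m_I$. Since $w_v\ge(\mu_v+w_0)/2$, we have
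$$u(I)\le3m_I,\qquad w_v\le3m_j,\qquad e_v\le 2a_v^2/u_v\le2\quad(x_v\ne0). \tag{6}$$

On the support of $x$, we have $a_v/u_v\le n|x_v|/\sqrt{w_0}\le2n^{3/2}$, because $|x_v|\le m_j\le2$. The support therefore splits into at most $CJ$ sets
$$V_0=\{a_v\le u_v\},\qquad V_k=\{2^{k-1}<a_v/u_v\le2^k\},\quad k\ge1.$$
By the triangle inequality, one of them, $V=V_k$, satisfies $\|S_b(x\mathbf 1_V)\|_{\mathcal F}\ge\Omega/(CJ)$. From now on, set $x_v=a_v=u_v=e_v=0$ outside $V$, and put $\rho=2^k$.

Let $R(I)$ be the smallest number in $\{1,2,4,\dots\}$ that is at least $\rho^2u(I)/6$. We claim that, for all $v\in\mathcal D_j$ and all $I$ of level at most $j$,
$$R(v)=1,\qquad e(I)\le12R(I),\qquad R(I)\,u(I)\le3m_I. \tag{7}$$
The middle inequality follows from $e_v\le2\rho^2u_v$. If $k=0$, then $u(I)\le6$ gives $R\equiv1$, and the other two statements follow from (6).

If $k\ge1$, then $\rho u_v\le2a_v$. On $V$ this gives $\rho^2u_v\le4a_v^2/u_v\le4$, so $R(v)=1$. The last inequality in (7) follows from (6) when $R(I)=1$. When $R(I)>1$,
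$$R(I)u(I)\le\tfrac13(\rho u(I))^2\le\tfrac43a(I)^2\le\tfrac43m_I .$$

### A.2 The replicated tree

We build a tree of depth $j$ in which each node has a dyadic cube as its *type*. The root has type $\mathbb T^d$. For each dyadic child $I'$ of $I$, a node of type $I$ has
$$r(I')=R(I)/R(I')$$
children of type $I'$. This number is a positive integer, since $R$ is monotone under inclusion and takes values in powers of two.

A node $z$ of type $I$ has exactly $R(I)$ descendant leaves of each type $v\subset I$. Give each leaf of type $v$ the weight $u_v$. By (7), the total weight below $z$ is
$$\mathrm{wt}(z)=R(I)u(I)\le3m_I. \tag{8}$$

We draw three independent random objects.

*Placement.* Each node $z$ is assigned a cube $\pi(z)$ of its own level, starting with $\mathbb T^d$ at the root. At each internal node $z$ of type $I$, independently draw a uniform bijection from the children of $I$ to the children of $\pi(z)$. Place all children of $z$ of type $I'$ at the image of $I'$. Many nodes may share a cube.

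*Selection.* The root is selected. For each type occurring among its children, a selected node selects one child of that type, uniformly and independently. Exactly one node of each type is then selected. Let $g(I)$ be the position of the selected node of type $I$. Because the placement uses bijections, $g$ is a dyadic rearrangement up to level $j$, and we extend it arbitrarily to finer levels.

*Masses and signs.* Each leaf $z$ of type $v$ independently receives a uniform sign $\epsilon_z$ and an independent mass
$$M_z=u_v+w_vB_z,\qquad B_z\sim\mathrm{Bernoulli}(u_v/w_v).$$

The copies overlap in space, but the random placement keeps the overlap under control.

**Lemma 3.** *With probability at least $0.99$, every cube $I$ of level at most $j$ satisfies $\sum_{z:\,\pi(z)\subset I}M_z\le CJ^2m_I$, where the sum is over leaves.*

The proof is in Section C.2. Call this event $\mathcal E$.

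### A.3 The two priors

Put $\phi_z=2^{jd}\psi_{\pi(z)}$, so that $\int|\phi_z|\le C$. Let $t=c_0/(AJ^2)$ for a small constant $c_0$. Writing $v(z)$ for the type of a leaf, define
$$\Lambda_0=\sum_{\text{leaves }z}M_z|\phi_z|,\qquad \sigma=\sum_{\text{selected leaves }z}\epsilon_zx_{v(z)}\phi_z .$$
Since $M_z\ge|x_{v(z)}|$, we have $|\sigma|\le\Lambda_0$. Set
$$\Lambda^\pm=1+t\Lambda_0\ \text{ under the null},\qquad \Lambda^\pm=1+t\Lambda_0\pm t\sigma\ \text{ under the alternative}.$$
The two measures have the same total mass $\Xi\ge1$. Let $P=\Lambda^+/\Xi$ and $Q=\Lambda^-/\Xi$.

On $\mathcal E$, we have $\Lambda_0(I)\le CJ^2m_I$ for cubes of level at most $j$. The density of $\Lambda_0$ is at most $CJ^22^{jd}m_j$. Hence the same bound holds at every level $i>j$, because $2^{-(i-j)d}m_j\le m_i$. For small $c_0$, it follows that
$$2t\Lambda_0(I)\le m_I/2\quad\text{for every dyadic cube }I. \tag{9}$$
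Also $|I|\le m_I/2$. Thus $P,Q\in\mathcal M$ and $\Xi\le2$ on $\mathcal E$.

Under the alternative, $P-Q=(2t/\Xi)\sigma$. This is $A^{-1}T$ applied to the original $S_bx$, where $T$ has rearrangement $g$ and multipliers $\pm(2At/\Xi)\mathbf 1_V(v)$. Hence $P-Q\in\mathcal G$. Conversely, an operator of the form (2) maps $\sigma$ to $S_b(x\mathbf 1_V)$. Therefore, on $\mathcal E$,
$$d_{\mathcal F}(P,Q)\ge t\|\sigma\|_{\mathcal F}\ge\frac tA\cdot\frac{\Omega}{CJ}\ge\frac{c\,\Omega}{A^2J^3}. \tag{10}$$

### A.4 Indistinguishability

We pass to a more informative experiment. The statistician sees the placement. Separately for each leaf $z$, the statistician also sees two Poisson processes, with intensities
$$10nt\,\big(M_z|\phi_z|\pm\epsilon_zx_{v(z)}\phi_z\big)$$
if the alternative holds and $z$ is selected, and with common intensity $10ntM_z|\phi_z|$ otherwise. All these processes are conditionally independent.

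For a leaf of type $v$, let $\chi^2_v$ be the chi-square divergence of the first law from the second, after averaging both over $(M_z,\epsilon_z)$.

**Lemma 4.** *If $c_0$ is small enough, then $\chi_v^2\le C_2t^2e_v$ for a constant $C_2$.*

The proof is in Section C.3.

Condition on the placement. Under the null, the leaves produce independent data. Let $D_I$ be the chi-square divergence from the null of the data below a selected node of type $I$. The likelihood ratio at this node is a product, over the children $I'$ of $I$, of averages of $r(I')$ independent likelihood ratios. Thus $D_v=\chi_v^2$ and
$$1+D_I=\prod_{I'}\Big(1+\frac{D_{I'}}{r(I')}\Big)\le\exp\Big(\sum_{I'}\frac{D_{I'}}{r(I')}\Big).$$

Put $E_I=C_2t^2e(I)/R(I)$. By (7) and the definition of $r$,
$$D_v\le E_v,\qquad E_I=\sum_{I'}\frac{E_{I'}}{r(I')},\qquad E_I\le\delta:=12C_2t^2 .$$
For small $c_0$, we have $\delta\le1/(4(J+1))$. If $D_{I'}\le\lambda E_{I'}$ for all children $I'$, with $\lambda\le2$, then
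$$D_I\le e^{\lambda E_I}-1\le\lambda(1+\delta\lambda)E_I .$$
By (5), the divergence at the root is at most $2\delta$. For small $c_0$, the null and alternative laws are therefore within $0.01$ in total variation.

Now let $\Phi$ have level $\eta$. Pool the processes on each side and add an independent Poisson process of constant intensity $10n$ to each. Given the random parameters, this produces independent Poisson processes with intensities $10n\Lambda^\pm$. Each has fewer than $n$ points with probability at most $e^{-4n}<0.02$. Otherwise, $n$ randomly chosen points from each form independent samples from $P$ and $Q$, and we apply $\Phi$ to them.

Under the null, this procedure rejects with probability at most $1/4+0.05$. If $\Phi$ had power at least $1-\eta$ at every alternative pair arising on $\mathcal E$, the procedure would reject with probability at least $3/4-0.05$ under the alternative. This contradicts the total variation bound. Hence (10) is a lower bound for $\Delta_n(\Phi)$. Taking the supremum over $x$ proves the main assertion.

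### A.5 The two additional statements

If $m_j=2^{1-jd}$, the minimum in (3) is attained at $\mu_v\equiv m_j\ge w_0$. All the masses $M_z$ are then deterministic, so $\Lambda_0$ and $\mathcal E$ depend only on the revealed placement. On $\mathcal E$, (9) gives $t\Lambda_0\le1/2$. We may thus replace the background density $1$ by $1-t\Lambda_0$, both in $\Lambda^\pm$ and in the added Poisson processes. The null pair becomes $(1,1)$, the alternative becomes $(1+t\sigma,1-t\sigma)$, and the argument is unchanged.

If $m_j\equiv2$, place every node at its own type, so that $g$ is the identity. The conclusion of Lemma 3 then follows from Markov's inequality, since $\mathbb E\sum_zM_z\le12$ by (8). The rest of the proof is unchanged. ∎

## B Proofs for the Two-Sample Test

### B.1 Proof of Lemma 2

Condition on the pilot sample. For a fixed triple, the $U_l$ are independent. If $P=Q$, exchanging $X_i$ and $Y_i$ within block $2l-1$ shows that $U_l$ is symmetric. By Hoeffding's inequality, the triple causes a rejection with probability at most $e^{-K/8}\le\eta/N_J$. A union bound proves the first statement.

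For the second, fix a band of level $j\le J$. Put $x=W_b(P-Q)$ and $\nu_v=(P+Q)(v^*)$. Then
$$|x_v|\le C\nu_v,\qquad \nu(I)\le Cm_I. \tag{11}$$

*Power of one statistic.* For $S=S(b,I,k)$, let $\Sigma$ be the covariance matrix of $(\psi_v(X)-\psi_v(Y))_{v\in S}$. Since $(\sum_vy_v\psi_v)^2\le C\sum_vy_v^2\mathbf 1_{v^*}$, we have $\Sigma\preceq C\,\mathrm{diag}(\nu_v)$. Hence $\|\Sigma\|_{\rm op}\le\|\Sigma\|_F\le C\|\nu_S\|_2$. Moreover,
$$\mathbb EU_l=\|x_S\|_2^2,\qquad \mathrm{Var}\,U_l=\frac2h\,x_S^\top\Sigma x_S+\frac1{h^2}\|\Sigma\|_F^2 .$$
As $h\ge n/(CJ)$, Chebyshev's inequality gives $\Pr(U_l>0)\ge7/8$ whenever
$$\|x_S\|_2^2>\frac{CJ}n\|\nu_S\|_2. \tag{12}$$
In that case, Hoeffding's inequality shows that the test rejects with conditional probability at least $1-e^{-K/32}\ge1-\eta/2$.

*The pilot sample.* By Bernstein's inequality and a union bound, with probability at least $1-\eta/2$,
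$$|N_v-n_0\nu_v|\le n_0\nu_v/2+C_0J\quad\text{for all }v\in\mathcal D_j,$$
where $C_0\ge1$ is a constant. Given $w\ge1/n$, let $k$ be the smallest integer with $2^k\ge(2n_0w+C_0J)\wedge2^{J+1}$. Note that $N_v\le2^{J+1}$ always holds.

On the event above, $S=S(b,I,k)$ contains every $v\subset I$ with $\nu_v\le w$, and every $v\in S$ has $\nu_v\le C(w+J/n)$. Together with (11), this gives
$$\|\nu_S\|_2^2\le C\Big(1+\frac J{nw}\Big)(w\wedge m_j)\,m_I .$$

*Conclusion.* Suppose that the power is less than $1-\eta$. Then, for every $I$ and every $w\ge1/n$,
$$\sum_{v\subset I,\ \nu_v\le w}x_v^2\ \le\ \frac{CJ}n\sqrt{\Big(1+\frac J{nw}\Big)(w\wedge m_j)\,m_I}, \tag{13}$$
since otherwise (12) would hold throughout the pilot event.

Take $\mu=\nu/C\in\mathcal M_j$, using (11). Split the cells into the group $\{\nu_v\le1/n\}$ and the groups $\{w/2<\nu_v\le w\}$ for $w=2^l/n$, $1\le l\le J+1$. On each group, $\mu_v+w_0\ge c(w\wedge m_j)$, where $w=1/n$ for the first group. Applying (13) to each group gives
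$$\frac1{\sqrt{m_I}}\sum_{v\subset I}\frac{x_v^2}{\sqrt{\mu_v+w_0}}\le\frac{CJ}n\sum_{l=0}^{J+1}\sqrt{1+J2^{-l}}\le\frac{CJ^2}n.\qquad∎$$

### B.2 Proof of Theorem 2

Let $(P,Q)\in\mathcal P$ be a pair at which $\Phi_J$ has power less than $1-\eta$. For a band of level at most $J$, put $x=W_b(P-Q)$. By Lemma 2, (11), and Definition 1 with $g$ the identity, the vector $x/(CAJ)$ is admissible. Hence $\|S_bx\|_{\mathcal F}\le CAJ\omega_n$.

There are at most $CJ$ such bands, so the triangle inequality gives $d_{\mathcal F}(P,Q)\le CAJ^2\omega_n+\varepsilon_J$. The second inequality follows from Theorem 1. ∎

### B.3 Proof of Theorem 3

Take $k^2$ disjoint finite groups $\Gamma_1,\dots,\Gamma_{k^2}$ of $L^2$-normalized wavelets, chosen as follows.

- For the first statement, let $k=\lfloor(d^{-1}\log_2n)^{1/2}\rfloor$, and let $\Gamma_l$ be a whole band of level $l-1$.
- For the second, let $j$ be the largest integer with $2^{jd}\le n$, let $k=\lfloor2^{jd/2}\rfloor$, and let the groups be single wavelets from one band of level $j$.

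For $S\subset\{1,\dots,k^2\}$ of size $k$, define
$$\|\sigma\|_S^2=\sum_{l\in S}|\Gamma_l|^{-1/2}\sum_{\psi\in\Gamma_l}\Big(\int\psi\,d\sigma\Big)^2 .$$
This is an adversarial loss whose discriminator class is an ellipsoid. In each case it has the stated invariance, with $A=1$ and $\varepsilon_J=0$.

*A test that knows $S$.* Estimate $\|P-Q\|_S^2$ by the weighted inner product of the coefficient estimates from two halves of the data. The weights are at most $1$, and their squares sum to $k$. The densities are at most $2$, so the covariance matrix of the coefficients from one pair is at most four times the identity. The estimate is unbiased, with variance at most $C(\|P-Q\|_S^2/n+k/n^2)$. Rejecting when it exceeds $C\sqrt k/n$, and applying Chebyshev's inequality, gives
$$\Delta_n^*\le Ck^{1/4}n^{-1/2}.$$

*A test that does not know $S$.* Divide the indices into $k$ blocks of size $k$, and form $S$ by picking one index uniformly from each block. With independent uniform signs, let
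$$\sigma=c_1n^{-1/2}\sum_{l\in S}|\Gamma_l|^{-1/4}\sum_{\psi\in\Gamma_l}\epsilon_\psi\psi .$$
Then $\|\sigma\|_S=c_1\sqrt{k/n}$. In both cases $\|\sigma\|_\infty\le Cc_1\le1$ for small $c_1$.

Compare the mixture of the pairs $(1+\sigma,1)$ with the null pair $(1,1)$. For an independent copy $(S',\sigma')$, the variable $|S\cap S'|$ is binomial with parameters $k$ and $1/k$. Therefore
$$1+\chi^2=\mathbb E(1+\langle\sigma,\sigma'\rangle)^n\le\mathbb E\,e^{c_1^4|S\cap S'|/2}\le\exp\big(e^{c_1^4/2}-1\big).$$
For small $c_1$, the total variation distance is less than $1/2$. So $\Phi$ has power less than $1-\eta$ at some realization $(S,\sigma)$. For the corresponding loss,
$$\Delta_n(\Phi)\ge c_1\sqrt{k/n}\ge ck^{1/4}\Delta_n^*.$$
The two choices of $k$ give the two statements. ∎

## C Proof of Technical Results

### C.1 Proof of Lemma 1

The function $Tf$ has a single nonzero band, and $\|W_bTf\|_p\le\|W_bf\|_p$. Hence
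$$\|Tf\|_E\lesssim\|Tf\|_{B^\alpha_{p,1}}\lesssim\|f\|_{B^\alpha_{p,\infty}}\lesssim\|f\|_E ,$$
which proves the statement about classes. For the loss, note that $\int f\,d(T\sigma)=\int T'f\,d\sigma$, where $T'$ has the form (2) with rearrangement $g^{-1}$. The function $T'f$ is continuous and satisfies the same norm bound. ∎

### C.2 Proof of Lemma 3

Fix $I$ of level $i\le j$, and let $I_l$ be its ancestor of level $l$. Define
$$H_l=\frac{2^{-d(i-l)}}{m_i}\sum_{z:\ \pi(z)=I_l}\mathrm{wt}(z)\quad(0\le l\le i),\qquad H_{i+1}=\frac1{2m_i}\sum_{\text{leaves }z:\ \pi(z)\subset I}M_z .$$
Since $2^{-d(i-l)}m_l\le m_i$, (8) gives $H_0\le3$. Put $C_1=3\cdot2^d$.

For $l<i$, condition on the placement up to level $l$. Then $H_{l+1}$ is a sum of independent terms, one for each node placed at $I_l$. By (8), each term lies in $[0,C_1]$. Each child of such a node lands at $I_{l+1}$ with probability $2^{-d}$, so the conditional mean of $H_{l+1}$ is $H_l$.

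Given the whole placement, $H_{i+1}$ is a sum of independent terms in $[0,3]$, by (6). Its conditional mean is $H_i$, since $\mathbb EM_z=2u_{v(z)}$.

Let $\delta=1/(4(J+1))$ and $\theta=\delta/C_1$. For $0\le\lambda\le2$ and $0\le l\le i$, the inequality $e^y\le1+y+y^2$ gives
$$\mathbb E\,e^{\theta\lambda H_{l+1}}\le\mathbb E\,e^{\theta\lambda(1+\delta\lambda)H_l}.$$
Iterating and using (5), we obtain $\mathbb Ee^{\theta H_{i+1}}\le e^{6\theta}\le e$. There are at most $2^{Jd+1}$ cubes $I$. Markov's inequality and a union bound show that, with probability at least $0.99$, all of them satisfy $H_{i+1}\le CJ/\theta\le CJ^2$. ∎

### C.3 Proof of Lemma 4

Drop the subscripts, and assume $x\neq0$. Put $\tau=20nt\int|\phi|\le Cnt$. Under both laws, given $M$, the total number $k$ of points in the two processes is Poisson with mean $\tau M$.

Attach to a point at $y$ the sign $\zeta=\pm\,\mathrm{sgn}\,\phi(y)$, according to the process it belongs to. The locations have density proportional to $|\phi|$ under both laws and are independent of these signs. Given $(M,\epsilon)$, the signs are independent. Their mean is $\epsilon x/M$ under the first law and $0$ under the second.

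*Case $u\ge w_0$.* Here $w=u$, and $M=2u$ is deterministic. By (6), $\tau x^2/M\le Ct\sqrt{e_v}\le1$. The second moment formula for Poisson likelihood ratios gives
$$\chi^2=\cosh(\tau x^2/M)-1\le(\tau x^2/M)^2\le Ct^2e_v .$$

*Case $u<w_0$.* Here $w=w_0\le1/n$, $M\le2w$ and $|x|\le w$. In particular, $2\tau w\le1$ for small $c_0$. The event $B=1$ has probability $u/w$, so the probability of seeing $k$ points satisfies
$$p_k=\mathbb E\Big[e^{-\tau M}\frac{(\tau M)^k}{k!}\Big]\ge\frac{u}{3w}\cdot\frac{(\tau w)^k}{k!}.$$
Take as reference the counting measure for $k$ and the uniform law for the signs. The second law has density $p_k$, and the first has density
$$\mathbb E\Big[e^{-\tau M}\frac{\tau^k}{k!}\prod_{i=1}^k(M+\epsilon x\zeta_i)\Big].$$
The two densities agree for $k\le1$. For $k\ge2$, averaging over $\epsilon$ removes the term linear in $x$. Taylor's theorem then bounds their difference by $\frac{\tau^k}{k!}\binom k2x^2(3w)^{k-2}$. Consequently,
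$$\chi^2\le\frac{3x^4}{uw^3}\sum_{k\ge2}\binom k2^2\,9^{k-2}\,\frac{(\tau w)^k}{k!}\le\frac{C\tau^2x^4}{uw}\le Ct^2e_v.\qquad∎$$

### C.4 Proof of Corollary 1

The wavelet characterization of Besov spaces gives $\varepsilon_J\lesssim2^{-J(\alpha+\gamma)}$ in all cases. By Theorems 1 and 2, it suffices to compute $\omega_n$.

On a band of level $j$, the loss of $S_bx$ is of order $2^{-j\gamma}\ell(x)$. Here $\ell(x)=2^{jd/2}\|x\|_2$ for $d^W_\gamma$, and $\ell(x)=\|x\|_1$ for $d_\gamma^H$. The Sobolev norm of order $\alpha$ of $S_bx$ is comparable to $2^{j\alpha}2^{jd/2}\|x\|_2$.

*Upper bound.* Let $x$ be admissible. Then $\ell(x)\lesssim2^{-j\alpha}$, either by the Sobolev constraint or because $\|x\|_1\le m_0$. Taking $I=\mathbb T^d$ in (3) and using $\mu_v+w_0\le2m_j$ gives
$$\|x\|_2^2\lesssim n^{-1}2^{-js/2}.$$
The same constraint and the Cauchy–Schwarz inequality give
$$\|x\|_1^2\lesssim n^{-1}\sum_v\sqrt{\mu_v+w_0}\lesssim n^{-1}2^{jd}\big(2^{-jd}+w_0\big)^{1/2}.$$
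In the third case, we also have $\|x\|_1\lesssim2^{js/2}\|x\|_2$. Thus $\ell(x)\lesssim n^{-1/2}2^{j\beta(j)}$, where, in the three cases respectively,
$$\beta(j)=\frac{2d-s}4,\qquad 
\beta(j)=\max\Big\{\frac d4,\ \min\Big(\frac d2-\frac{\log_2n}{4j},\ \frac{2d-s}4\Big)\Big\},\qquad 
\beta(j)=\frac s4 .$$
In the second case we set $\beta(0)=d/4$.

The two bounds on $\ell(x)$ cross at $j^*=\kappa\log_2n$, and $j^*\le J$ for large $n$. Since $\beta$ is nondecreasing, the maximum of $j(\beta(j)-\gamma)$ on $[0,j^*]$ is attained at an endpoint. Hence $\omega_n\lesssim n^{-1/2}\vee n^{-\kappa(\alpha+\gamma)}$.

*Lower bound.* Let $j\le j^*$. For any $\mu\in\mathcal M_j$ and small $c$, the nonnegative vector defined by
$$x_v^2=c\,\mu_v(\mu_v+w_0)^{1/2}/n$$
satisfies $n\|x\|_*^2\le c\sqrt2\le1$.

In the second case, take $\mu_v\equiv2^{-jd}$. Then $\|x\|_1=2^{jd/2}\|x\|_2\asymp\sqrt c\,n^{-1/2}2^{j\beta(j)}\le\sqrt c\,2^{-j\alpha}$. So $x$ is admissible for small $c$.

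In the other two cases, distribute $k=\lceil2^{js}\rceil$ cells down the dyadic tree as evenly as possible. Each cube of level $i$ then contains at most $\lceil k2^{-id}\rceil$ of them. Put $\mu_v=2^{-js-1}$ on these cells and $\mu_v=0$ elsewhere, so that $\mu\in\mathcal M_j$.

On these cells, $x_v\asymp\sqrt c\,n^{-1/2}2^{-3js/4}$. Since $\kappa s\le2$, we have $x_v\le\mu_v$ for small $c$. Also $\ell(x)\asymp\sqrt c\,n^{-1/2}2^{j\beta(j)}\le\sqrt c\,2^{-j\alpha}$ and $k\le L2^{js}$, so $x$ is again admissible.

Taking $j=0$ and $j=\lfloor j^*\rfloor$ matches the upper bound. ∎
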